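# How Closely Can the Sample Complexity of Approximate Hypothesis Testing Be Computed?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Bhattacharyya bounds of Le Gouic, Graczyk, and Moser on the sample complexity of Approximate Hypothesis Testing (AHT) are at least a factor $k$ apart, where $k$ is the number of clusters. We determine how far polynomial-time computable bounds can narrow this gap. We consider finite alphabets, explicitly listed hypotheses, clusters, and delta sets, and error probabilities $\delta=e^{-L}\le(2k)^{-5}$.**

**The answer is governed by $R=\min\{L,(kL)^{1/3},k\}$. A randomized algorithm finds the sample complexity within a factor $O(R\ln k)$. When $L$ grows as a fixed power of $k$, finding it within a factor $R^{1-\eta}$ is NP-hard for every $\eta>0$, even for the total variation distance and a single delta set.**

***Index terms*—hypothesis testing, hypothesis exclusion, sample complexity, Bhattacharyya distance, hardness of approximation.**

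## I. Introduction

In AHT [1], one observes IID samples from an unknown member $P$ of a finite class $\mathcal H$. With probability at least $1-\delta$, one must output a distribution within distance $\varepsilon$ of $P$. Let $n^\star$ be the least number of samples for which this is possible.

The distance and the accuracy matter only through the family $\mathfrak C$ of *clusters*, the maximal subsets of $\mathcal H$ that fit in an $\varepsilon$-ball. The minimal subsets that fit in no such ball are the *delta sets*, and they form the family $\mathfrak D$. Write
$$k=|\mathfrak C|,\qquad L=\ln(1/\delta),\qquad \beta=\min_{\mathcal D\in\mathfrak D}D_{\rm B}(\mathcal D),$$
where $D_{\rm B}(\mathcal D)=-\ln\sum_x\prod_{P\in\mathcal D}P(x)^{1/|\mathcal D|}$ is the multivariate Bhattacharyya distance. With a correction explained in Remark 1, the main result of [1] reads
$$\frac{L-\ln k-1}{k\beta}\le n^\star\le\left\lceil\frac{L+\ln|\mathfrak D|}{\beta}\right\rceil\qquad(\beta<\infty).\tag{1}$$

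The two sides differ by a factor $k$ even when there is only one delta set. One may hope to remove this factor with a better divergence, perhaps one that depends on $\delta$. We ask what *any* efficiently computable expression can achieve, and answer in two steps.

**Step 1** We construct instances in total variation whose sample complexity is one plus the independence number of a given graph. The construction trades the number of clusters against $L$.

**Step 2** We give two new computable lower bounds on $n^\star$. One is effective when the error probability falls steeply near $n^\star$, and the other when it does not. Together with (1), they match the limit found in Step 1.

Section III contains Step 1, and Sections IV and V contain Step 2. An *explicit instance* consists of rational probability mass functions $\mathcal H$ on a finite alphabet, the lists $\mathfrak C$ and $\mathfrak D$, and a rational $\delta$. Numbers are written in binary, and $k\ge2$.

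**Theorem 1.** Let $R=\min\{L,(kL)^{1/3},k\}$.

(a) There is a randomized polynomial-time algorithm that, given an explicit instance with $\delta\le(2k)^{-5}$, outputs with probability at least $2/3$ a number $\hat n$ satisfying
$$\hat n\le n^\star\le O(R\ln k)\,\hat n.\tag{2}$$
The implied constant is absolute.

(b) Fix a rational $a>0$ and let
$$\theta=\begin{cases}a,&a\le1/2,\\ (1+a)/3,&1/2\le a\le2,\\ 1,&a\ge2.\end{cases}\tag{3}$$
On explicit instances with $\delta=2^{-\lceil k^a\rceil}$, for which $R=\Theta(k^\theta)$, it is NP-hard to approximate $n^\star$ within $k^{\theta-\eta}$ for any fixed $\eta\in(0,\theta)$. This holds even if the distance is total variation and $\mathfrak D=\{\mathcal H\}$.

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent (3) is therefore the optimal one. For $a\ge2$, no efficiently computable bounds improve on the factor $k$ in (1) by a power of $k$. For every $a<2$, such an improvement is possible. Section VI shows that the list $\mathfrak D$ cannot be omitted from the input in part (a).

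For two hypotheses, Pensia, Jog, and Loh [2] give formulas that are accurate up to constants. For more hypotheses, the closest results we know, besides [1], are asymptotic. The error exponent is the multivariate Chernoff information when $\mathfrak D=\{\mathcal H\}$ [3], and its minimum over the delta sets in general [4]. These results fix $\mathcal H$ and let $\delta\to0$, whereas (2) is uniform in $\mathcal H$. Our hard instances contain probabilities whose logarithms are comparable to $\ln\delta$, so they lie outside that asymptotic regime.

Several ingredients come from elsewhere. Our reduction interpolates between two known encodings of independent sets as packing programs, one with a constraint per edge (see [5]) and one with a constraint per vertex [6]. Lemma 3 is a form of randomized rounding [7], and the benefit of slack in rounding packing programs is studied in [6]. Lemma 2 is the entropy argument behind Csiszár's conditional limit theorem [8]. Lemma 5 draws randomness from the order of the samples, following von Neumann and Elias [9].

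## II. Problem Statement

By [1, Theorem 2], solving AHT is equivalent to naming a cluster that contains $P$. Let $p_n^{\rm det}$ and $p_n$ be the minimax error probabilities of deterministic and randomized tests with $n$ samples. Both are nonincreasing in $n$. As in [1], the sample complexity refers to deterministic tests:
$$n^\star=\min\{n:p^{\rm det}_n\le\delta\}\ge1.$$
In particular, $p_n>\delta$ implies $n<n^\star$.

Every delta set $\mathcal D$ has at most $k$ elements. Indeed, choose for each cluster an element of $\mathcal D$ outside it. The chosen elements lie in no common cluster, so by minimality they exhaust $\mathcal D$.

For a sequence $x\in\mathcal X^n$, write $P(x)=\prod_jP(x_j)$. The minimax theorem gives
$$p_n=\max_\pi\sum_{x\in\mathcal X^n}g_\pi(x),\qquad g_\pi(x)=\min_{\mathcal C\in\mathfrak C}\sum_{P\notin\mathcal C}\pi(P)P(x),\tag{4}$$
where $\pi$ ranges over the priors on $\mathcal H$. Define
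$$Z_{\mathcal D}(n)=\sum_{x\in\mathcal X^n}\min_{P\in\mathcal D}P(x),\qquad W(x)=\max_{\mathcal D\in\mathfrak D}\min_{P\in\mathcal D}P(x).$$
Each cluster misses a member of $\mathcal D$, so
$$g_\pi(x)\ge\frac1k\min_{P\in\mathcal D}P(x)\quad\text{if $\pi$ is uniform on $\mathcal D$}.\tag{5}$$
The set $\{P:P(x)>W(x)\}$ contains no delta set and hence lies in a cluster $\mathcal C(x)$. Thus
$$P(x)\le W(x)\quad\text{for all }P\notin\mathcal C(x).\tag{6}$$

The following bounds are essentially those of [1] and [4].

**Lemma 1.** For every $\mathcal D\in\mathfrak D$ and $n\ge1$,
$$\frac{Z_{\mathcal D}(n)}k\le p_n\le p^{\rm det}_n\le\sum_{x\in\mathcal X^n}W(x)\le\sum_{\mathcal D'\in\mathfrak D}Z_{\mathcal D'}(n),\tag{7}$$
$$e^{-1-nkD_{\rm B}(\mathcal D)}\le Z_{\mathcal D}(n)\le e^{-nD_{\rm B}(\mathcal D)}.\tag{8}$$

**Proof.** For (7), use (5) and the test $x\mapsto\mathcal C(x)$. The upper bound in (8) holds because a minimum is at most a geometric mean. For the lower bound, let $j=|\mathcal D|$. The AM–GM inequality, applied to the $j-1$ largest factors, gives
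$$\prod_{P\in\mathcal D}P(x)^{1/j}\le\Big(\min_{P\in\mathcal D}P(x)\Big)^{1/j}\Big(\frac1{j-1}\sum_{P\in\mathcal D}P(x)\Big)^{(j-1)/j}.$$
Summing over $x$ and applying Hölder's inequality yields
$$e^{-njD_{\rm B}(\mathcal D)}\le Z_{\mathcal D}(n)\Big(\frac j{j-1}\Big)^{j-1}\le eZ_{\mathcal D}(n).\qquad∎$$

Lemma 1 implies (1). We need one more standard fact, in which $D(\cdot\|\cdot)$ denotes relative entropy.

**Lemma 2.** Let $T$ be an exchangeable distribution on $\mathcal X^N$ with $T\le e^\sigma P^{\otimes N}$. If $n$ divides $N$, then the marginal $T_n$ on $n$ coordinates satisfies $T_n\le e^\sigma P^{\otimes n}$ and $D(T_n\|P^{\otimes n})\le\sigma n/N$.

**Proof.** The first claim follows by summing out coordinates. Subadditivity of entropy over $N/n$ blocks gives $(N/n)D(T_n\|P^{\otimes n})\le D(T\|P^{\otimes N})\le\sigma$. ∎

**Remark 1.** Every antichain $\mathfrak C$ covering $\mathcal H$ is the cluster family of some metric. Choose distinct distributions $Q_{\mathcal C}\notin\mathcal H$, put $Q_{\mathcal C}$ at distance $1$ from the members of $\mathcal C$, put all other distinct pairs at distance $2$, and take $\varepsilon=1$.

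The upper bound in [1] has $\ln|\mathcal H|$ where (1) has $\ln|\mathfrak D|$. That form fails in general. Let $4$ divide $M$, let $P_i$ be uniform on $\{1,\dots,M\}\setminus\{i\}$, and let the clusters be all sets of $M/2$ hypotheses. Then $\beta\ge\ln2$. Yet $M/4$ samples leave at least $3M/4$ equally likely hypotheses, so $n^\star>M/4$ for $\delta=1/4$.

## III. Hard Instances

We use Zuckerman's theorem [10]: for each fixed $\eta'\in(0,1)$, it is NP-hard to approximate the independence number $\alpha(G)$ of an $m$-vertex graph within $m^{1-\eta'}$.

**Proof of Theorem 1(b).** Fix a rational $\theta'\in(\theta-\eta,\theta)$. Given a graph $G$ on a vertex set $V$ of sufficiently large size $m$, set
$$k=\lceil m^{1/\theta'}\rceil,\quad \ell=\lceil k^a\rceil,\quad b=\Big\lceil\frac{2m^2}k\Big\rceil,\quad w=\Big\lceil\frac\ell{b+1}\Big\rceil,\quad\gamma=\frac1{2k^3},$$
and $\delta=2^{-\ell}$. Since $\theta'<1$, we have $2m\le k$ and $b\le m$. Moreover,
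$$(b+1)m\le\frac{2m^3}k+2m\le2k^{3\theta'-1}+2k^{\theta'},$$
and both exponents are less than $a$. Hence, for large $m$,
$$\frac\ell{b+1}>b+m\log_2\frac m\gamma+\log_2k,\tag{9}$$
because the right side is $O(m\ln k)$.

*The loads.* Partition $V$ into $\lceil m/b\rceil$ blocks of size at most $b$. For each vertex $u$ and block $B$, define a function on $V$ by
$$A_{u,B}(z)=\begin{cases}b,&z=u,\\1,&z\in B\text{ and $z$ is adjacent to }u,\\0,&\text{otherwise.}\end{cases}$$
There are at most $m^2/b+m\le k$ such functions. Pad the list with zero functions to obtain $A_1,\dots,A_k$. The *load* of $x\in V^n$ is $\max_i\sum_jA_i(x_j)$.

The load is at most $b$ if and only if the entries of $x$ are distinct and pairwise nonadjacent. Indeed, a repeated vertex gives a sum of at least $2b$, and an adjacent pair gives a sum of at least $b+1$. If neither occurs, the sum for $(u,B)$ equals $b$ when $u$ appears in $x$ and is at most $|B|$ when it does not.

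*The hypotheses.* Let $\mathcal X$ consist of $V$ and $k$ further symbols $*_1,\dots,*_k$. Let $U_i$ be uniform on $\{*_j:j\ne i\}$. Set
$$P_i(z)=\frac\gamma m\,2^{-wA_i(z)},\qquad z\in V,$$
and distribute the remaining mass according to $U_i$. The $P_i$ are distinct, and $\mathrm{TV}(P_i,U_i)\le\gamma$.

*The clusters.* Take
$$\varepsilon=\frac{k-2}{(k-1)^2}+\gamma<\frac1k-\gamma.$$
Any $k-1$ of the $U_i$ are at distance $(k-2)/(k-1)^2$ from their average. Thus any $k-1$ hypotheses fit in an $\varepsilon$-ball.

On the other hand, every distribution $Q$ gives mass at least $1/k$ to one of the sets $V\cup\{*_i\}$. This set is null for $U_i$, so $\mathrm{TV}(Q,P_i)\ge1/k-\gamma>\varepsilon$. There are therefore exactly $k$ clusters, and $\mathcal H=\{P_1,\dots,P_k\}$ is the only delta set.

*The sample complexity.* A sequence containing $*_i$ has probability zero under $P_i$. Hence
$$Z_{\mathcal H}(n)=\Big(\frac\gamma m\Big)^n\sum_{x\in V^n}2^{-w\cdot\mathrm{load}(x)}.$$
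For $n=\alpha(G)+1$, all loads are at least $b+1$, so $Z_{\mathcal H}(n)\le2^{-w(b+1)}\le\delta$. For $n=\alpha(G)$, some load is at most $b$. Since $wb\le\ell-\ell/(b+1)+b$, inequality (9) gives
$$Z_{\mathcal H}(n)\ge(\gamma/m)^m2^{-wb}>k\delta.$$
By (7),
$$n^\star=\alpha(G)+1.\tag{10}$$

The instance can be written down in time polynomial in $m$. Approximating $n^\star$ within $k^{\theta-\eta}$ approximates $\alpha(G)$ within $O(m^{(\theta-\eta)/\theta'})$, and this exponent is less than one. ∎

**Remark 2.** Inequality (9) remains true when $m$ is added to its right side. Thus (10) holds for every error level in $[\delta,2^m\delta]$, and the hardness does not depend on a finely tuned threshold.

## IV. Two Computable Lower Bounds

In this section and the next, $\delta\le(2k)^{-5}$ and $\rho=(kL)^{1/3}$. Since $L\ge\frac{10}3\ln(4k)$ and $\ln^2(4k)\le16k/e^2$, we have
$$\rho\ge\ln(4k).\tag{11}$$
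The lower bound in (1) also simplifies to
$$n^\star\ge\frac L{2k\beta}.\tag{12}$$

### A. The Capped Chernoff Information

The multivariate Chernoff information of $\mathcal D$ equals $\min_Q\max_{P\in\mathcal D}D(Q\|P)$; see, e.g., [11]. We restrict $Q$ so that no single sample can exhaust the log-likelihood budget $L$.

**Definition 1** *(Capped Chernoff Information)*. Fix a rational $\Lambda\in[e^{L-6\rho},e^{L-5\rho}]$ of polynomial bit length, and let
$$c=\min_{\mathcal D\in\mathfrak D}\ \min_{Q:\ Q\le\Lambda P\ \forall P\in\mathcal D}\ \max_{P\in\mathcal D}D(Q\|P),\tag{13}$$
where $Q$ ranges over distributions on $\mathcal X$ and $\min\emptyset=\infty$.

**Lemma 3.** If $5\rho\le L\le k^2$, then $n^\star\ge L/(3\rho c)$.

**Proof.** Assume $c<\infty$, and let $\mathcal D$ and $Q$ attain (13). It suffices to show that $p_n>\delta$ for every positive integer $n$ with $nc\le L/(3\rho)$.

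Draw $X_1,\dots,X_n$ IID from $Q$ and fix $P\in\mathcal D$. Split $\lambda_j=\ln(Q(X_j)/P(X_j))$ as
$$\lambda_j=\xi_j+\zeta_j,\qquad\xi_j=\max\{\lambda_j-1,0\},\qquad\zeta_j=\min\{\lambda_j,1\}.$$
The function $f(z)=z-1+e^{-z}$ is nonnegative. Since $\mathbb Ee^{-\lambda_j}\le1$, we have $\mathbb Ef(\lambda_j)\le c$.

*Small increments.* For $z\le1$,
$$e^z-1-z\le2f(z).$$
For $z\le0$, this follows from $e^z-1-z\le z^2/2\le f(z)$. On $[0,1]$, it follows from $e^z-1-z\le(e-2)z^2$ and $f(z)\ge z^2/e$.

Since $\zeta_j\le\lambda_j$ and $f(\zeta_j)\le f(\lambda_j)$, we obtain $\mathbb Ee^{\zeta_j}\le1+3c$. The assumption $L\le k^2$ gives $3nc\le L/\rho\le\rho$. By Markov's inequality and (11),
$$\mathbb P\Big[\sum_j\zeta_j>2\rho\Big]\le e^{3nc-2\rho}\le\frac1{4k}.\tag{14}$$

*Large increments.* We have $0\le\xi_j\le L-5\rho$ and $\mathbb E\xi_j\le\mathbb Ef(\lambda_j)\le c$. Let $\Xi=\sum_j\xi_j$. If $\Xi>L-3\rho$, then
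$$\sum_{i\ne j}\xi_i\xi_j=\sum_j\xi_j(\Xi-\xi_j)\ge2\rho\,\Xi\ge\frac45L\rho.$$
The left side has expectation at most $(nc)^2$. Hence
$$\mathbb P[\Xi>L-3\rho]\le\frac{L^2/(9\rho^2)}{4L\rho/5}=\frac5{36k}<\frac1{4k}.\tag{15}$$

Take a union bound over (14), (15), and the at most $k$ members of $\mathcal D$. With probability at least $1/2$, we have $\sum_j\lambda_j\le L-\rho$ for all $P\in\mathcal D$. For such sequences, $\min_{P\in\mathcal D}P(x)\ge e^\rho\delta\,Q(x)$. Therefore $Z_{\mathcal D}(n)\ge e^\rho\delta/2\ge2k\delta$, and (7) gives $p_n\ge2\delta$. ∎

### B. The Capped Risk

Direct simulation of an error probability near $\delta$ takes about $1/\delta$ trials, which may be exponential in the input length. We therefore keep only the part of (4) that is spread over typical sequences.

**Definition 2** *(Capped Risk)*. With $S(x)=\sum_{P\in\mathcal H}P(x)$ and $K=4k^2|\mathfrak D|$, let
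$$\tilde p_n=\max_\pi\sum_{x\in\mathcal X^n}\min\{g_\pi(x),\,K\delta S(x)\}.\tag{16}$$

Clearly $\tilde p_n\le p_n$.

**Lemma 4.** One can estimate $\tilde p_n$ within $\delta/(10k)$, with failure probability at most $2^{-h}$, in time polynomial in the input length, $\ln n$, and $h$.

**Proof.** Let $M=|\mathcal H|$ and $\omega=\delta/(10kM)$. Draw $X\in\mathcal X^n$ from $S/M$ by choosing a hypothesis uniformly and sampling from it. Then $\tilde p_n=M\max_\pi\mathbb EF(\pi,X)$, where
$$F(\pi,x)=\min\Big\{K\delta,\ \min_{\mathcal C\in\mathfrak C}\sum_{P\notin\mathcal C}\pi(P)\frac{P(x)}{S(x)}\Big\}.$$
This function takes values in $[0,K\delta]$. In the sup norm, it is $1$-Lipschitz both in $\pi$ and in the vector of ratios $P(x)/S(x)$.

The priors have an $(\omega/4)$-net of size $\exp O(M\ln(1/\omega))$. By Hoeffding's inequality,
$$O\big((K\delta/\omega)^2(M\ln(1/\omega)+h)\big)$$
draws put the empirical mean within $\omega/4$ of the true mean on the whole net, with probability at least $1-2^{-h-1}$. The error is then at most $3\omega/4$ for every prior. The number of draws is polynomial because $K\delta/\omega=10kMK$. Compute the ratios within $\omega/4$ and maximize the empirical mean over $\pi$, which is a linear program.

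It remains to handle large $n$. Only the symbol counts of $X$ are needed, and the ratios can be computed from them through logarithms. The counts are generated by $|\mathcal X|$ binomial draws. Each draw can be made in polynomial time, up to exponentially small total variation error, by rejection sampling on a window around the mean. A window of polynomial length in units of one plus the standard deviation suffices, and the probabilities are evaluated by Stirling's series. ∎

## V. Tightness of the Bounds

Lemma 4 has limited precision, and it concerns randomized tests. The next lemma shows that both limitations cost only a logarithmic factor. Let $t$ be the least integer with $t!\ge4k^3$. Then $t\le3k$ and $t=O(\ln k)$.

**Lemma 5.** If $n\ge1$ and $p_n\le(1+\frac1{4k})\delta$, then $n^\star\le3tn$.

**Proof.** Run an optimal randomized test on three independent batches, with outputs $J_1,J_2,J_3$. Output $J_2$ if $J_2=J_3$, and $J_1$ otherwise. There are only $k$ clusters, so $\mathbb P[J_2=J_3]\ge1/k$. Since $p_n\le1/(4k)$, the new test errs with probability at most
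$$p_n^2+p_n\Big(1-\frac1k\Big)\le\Big(1-\frac1{2k}\Big)\delta.\tag{17}$$
Let $\phi_{\mathcal C}(y)$ be the probability that it outputs $\mathcal C$ on the block $y\in\mathcal X^{3n}$. We build a deterministic test on $t$ blocks $y_1,\dots,y_t$.

*Two blocks coincide.* Take the first such pair, with common value $y$, and output a cluster $\psi(y)$ maximizing $\phi_{\mathcal C}(y)$. This maximum is at least $1/k$, so $\sum_{y:P\notin\psi(y)}P(y)\le k\delta$ for every $P$. The contribution to the error is at most
$$\binom t2\sum_{y:P\notin\psi(y)}P(y)^2\le\frac92k^4\delta^2\le\frac\delta{4k}.$$

*All blocks differ.* Their $t!$ orderings are equiprobable under every hypothesis. Put $\bar\phi_{\mathcal C}=\frac1t\sum_j\phi_{\mathcal C}(y_j)$, which does not depend on the ordering. Assign $\lfloor t!\,\bar\phi_{\mathcal C}\rfloor$ orderings to each cluster $\mathcal C$. Assign the remaining orderings, of which there are fewer than $k$, to a cluster with $\bar\phi_{\mathcal C}\ge1/k$.

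Each cluster receives a fraction of at most $(1+k^2/t!)\bar\phi_{\mathcal C}$. By (17), the contribution to the error is at most
$$\Big(1+\frac1{4k}\Big)\Big(1-\frac1{2k}\Big)\delta\le\Big(1-\frac1{4k}\Big)\delta.$$

The two contributions sum to at most $\delta$. ∎

**Proof of Theorem 1(a).** Distinct hypotheses are at total variation distance at least $2^{-\mathrm{poly}}$, where poly is a fixed polynomial in the input length. By Hölder's inequality, $D_{\rm B}(\mathcal D)\ge\frac2kD_{\rm B}(\{P,P'\})\ge\mathrm{TV}(P,P')^2/k$ for distinct $P,P'\in\mathcal D$. This and Pinsker's inequality show that $\beta$ and $c$ are at least $2^{-\mathrm{poly}}$. By Lemma 1, $n^\star\le2^J$ for a known, polynomially bounded $J$.

*The algorithm.* Output the largest of the following numbers as $\hat n$:

1. the number $1$;
2. a lower approximation of $L/(2k\beta)$ within a factor $2$;
3. if $5\rho\le L\le k^2$, a lower approximation of $L/(3\rho c)$ within a factor $2$;
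4. each $n\in\{1,2,4,\dots,2^J\}$ for which the estimate of $\tilde p_n$ exceeds $(1+\frac1{8k})\delta$.

For each delta set, (13) is a convex minimization over a rational polytope. The ellipsoid method [12] solves it to the required additive accuracy $2^{-\mathrm{poly}}$ in polynomial time.

By Lemma 4, all estimates in item 4 are accurate with probability at least $2/3$. Assume that they are. Then every accepted $n$ has $p_n>\delta$, and every tested $n$ with $\tilde p_n\ge(1+\frac1{4k})\delta$ is accepted. Together with (12) and Lemma 3, this gives $\hat n\le n^\star$.

*The approximation factor.* If $n^\star\le12t$, item 1 suffices. Otherwise, let $N$ be the largest power of two with $12tN<n^\star$. Then $n^\star\le24tN$, and Lemma 5 gives
$$p_{4N}>\Big(1+\frac1{4k}\Big)\delta.\tag{18}$$
We show that $N\le24R\hat n$, which proves (2).

*Case 1: $Z_{\mathcal D}(2N)\le4k^2\delta$ for all $\mathcal D\in\mathfrak D$.* Let $\pi$ attain (4) for $4N$ samples. For $y\in\mathcal X^{2N}$, put
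$$T(y)=\sum_{x\in\mathcal X^{2N}}g_\pi(xy),$$
where $xy$ denotes concatenation. Using for every $x$ the cluster that is optimal for $y$ gives $T(y)\le g_\pi(y)$. Using instead the cluster $\mathcal C(x)$ gives $g_\pi(xy)\le W(x)S(y)$ by (6), and hence $T(y)\le K\delta S(y)$ by (7). Therefore
$$\tilde p_{2N}\ge\sum_yT(y)=p_{4N}.$$
By (18), $\hat n\ge2N$.

In the remaining cases, fix a delta set with
$$Z_{\mathcal D}(2N)>4k^2\delta.\tag{19}$$

*Case 2: $L>k^2$.* Here $R=k$. By (8) and (19), $2N\beta\le L$. Item 2 gives $\hat n\ge N/(2k)$.

From now on $L\le k^2$, so $R=\min\{L,\rho\}$. Put $s=\min\{L,6\rho\}$, which lies between $1$ and $6R$.

*Case 3: $Z_{\mathcal D}(N)\le e^s\delta$.* If $N<2s$, item 1 suffices. Otherwise, for $x\in\mathcal X^N$, let $I(x)$ be a member of $\mathcal D$ under which $x$ is least likely. For $P\in\mathcal D$, define a measure on $\mathcal X^N$ by
$$T_P(y)=\sum_{x:I(x)=P}\ \min_{P'\in\mathcal D}P'(x)P'(y).$$
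The masses of these measures sum to $Z_{\mathcal D}(2N)$. By (19), some $T_{P_0}$ has mass $\mu>4k\delta$. The distribution $T=T_{P_0}/\mu$ is exchangeable and satisfies
$$\mu T(y)\le\min_{P\in\mathcal D}P(y),\qquad\mu T(y)\le Z_{\mathcal D}(N)P_0(y).\tag{20}$$
The second inequality follows by taking $P'=P_0$ in the minimum. It implies $T\le e^sP_0^{\otimes N}$.

Let $n$ be the largest power of two not exceeding $N/(2s)$. Lemma 2 gives $D(T_n\|P_0^{\otimes n})\le1/2$, so by Pinsker's inequality,
$$\sum_{z\in\mathcal X^n}\min\{T_n(z),P_0(z)\}\ge\frac12.$$
Let $\pi$ be uniform on $\mathcal D$. The first inequality in (20) passes to marginals, so (5) gives $g_\pi(z)\ge(\mu/k)T_n(z)\ge4\delta T_n(z)$. Also $K\delta S(z)\ge4\delta P_0(z)$. Hence $\tilde p_n\ge2\delta$, and
$$\hat n\ge n\ge\frac N{4s}\ge\frac N{24R}.$$

*Case 4: $Z_{\mathcal D}(N)>e^s\delta$.* Since $Z_{\mathcal D}(N)\le1$, we have $s<L$. Thus $s=6\rho$ and $R=\rho$. The exchangeable distribution
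$$T(x)=\frac{\min_{P\in\mathcal D}P(x)}{Z_{\mathcal D}(N)}$$
satisfies $T\le e^{L-6\rho}P^{\otimes N}$ for all $P\in\mathcal D$. By Lemma 2, its one-letter marginal is feasible in (13) and shows that $c\le L/N$. Item 3 gives $\hat n\ge N/(6\rho)$. ∎

The last two cases explain the cube root. If doubling the sample size lowers the error by a factor of at most $e^s$, the capped risk loses a factor of order $s$. Otherwise every sample has slack $s$ in its log-likelihood ratio, and the pair count in (15) loses a factor of order $\sqrt{kL/s}$. The two losses balance at $s=(kL)^{1/3}$.

## VI. Unlisted Delta Sets

Like the expression $\beta$ in (1), our algorithm runs through the delta sets, and there can be exponentially many of them. If only the clusters are supplied, the cube-root regime disappears.

**Proposition 1.** Suppose that the input is $(\mathcal H,\mathfrak C,\delta)$ alone, with $\delta=2^{-\lceil k^a\rceil}$ for a fixed rational $a>0$. For each fixed $\eta\in(0,\min\{a,1\})$, it is NP-hard to approximate $n^\star$ within $k^{\min\{a,1\}-\eta}$.

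**Proof.** Choose a rational $\theta'$ strictly between $\min\{a,1\}-\eta$ and $\min\{a,1\}$. Given a graph $G$ on $m$ vertices, with $m$ large, let $k=\lceil m^{1/\theta'}\rceil$, $\ell=\lceil k^a\rceil$, and $w=\lceil\ell/2\rceil$. List all vertices, with repetitions, as $u_1,\dots,u_k$.

For each $i$, define two hypotheses:

- $P_i$ gives mass $0$ to $u_i$ and $1/(2m)$ to every other vertex.
- $P_i'$ gives mass $2^{-w}/(2m)$ to $u_i$, mass $0$ to its neighbors, and $1/(2m)$ to every other vertex.

Each hypothesis puts its remaining mass on a symbol of its own. The clusters are the sets $\mathcal H\setminus\{P_i,P_i'\}$, which arise from a metric by Remark 1.

The delta sets contain exactly one member of each pair, so $W(x)=\min_i\max\{P_i(x),P_i'(x)\}$. This vanishes unless $x$ consists of pairwise nonadjacent vertices. In that case, it equals $(2m)^{-n}2^{-wr}$, where $r$ is the largest multiplicity of a vertex in $x$.

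For $n=\alpha(G)+1$, it follows that $\sum_xW(x)\le2^{-2w}\le\delta$. For $n=\alpha(G)$, some $x$ has $W(x)\ge(2m)^{-m}2^{-w}>k\delta$, because $m\ln k=o(\ell)$. Then $Z_{\mathcal D}(n)>k\delta$ for some $\mathcal D$. By (7), $n^\star=\alpha(G)+1$, and [10] completes the proof as in Section III. ∎

We do not know whether the exponent in Proposition 1 is optimal for this input model.

## References

[1] N. Le Gouic, R. Graczyk, and S. Moser, "Approximate hypothesis testing."

[2] A. Pensia, V. Jog, and P.-L. Loh, "The sample complexity of simple binary hypothesis testing," arXiv:2403.16981, 2024.

[3] H. K. Mishra, M. Nussbaum, and M. M. Wilde, "On the optimal error exponents for classical and quantum antidistinguishability," *Lett. Math. Phys.*, vol. 114, art. 76, 2024.

[4] H.-Y. Park and S.-H. Lee, "Optimal regret exponents for Bayesian statistical decision problems," arXiv:2606.08895, 2026.

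[5] C. Chekuri and S. Khanna, "On multidimensional packing problems," *SIAM J. Comput.*, vol. 33, 2004.

[6] C. Chekuri, K. Quanrud, and M. R. Torres, "$\ell_1$-sparsity approximation bounds for packing integer programs," in *Proc. IPCO*, 2019.

[7] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, 1987.

[8] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

[9] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, vol. 43, 1972.

[10] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory Comput.*, vol. 3, 2007.

[11] K. Ji, H. K. Mishra, M. Mosonyi, and M. M. Wilde, "Converse bounds for quantum hypothesis exclusion: A divergence-radius approach," in *Proc. IEEE ISIT*, 2025.

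[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
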